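# Optimal Corroboration on Markov Tables: An Exact Solution for Gamma Recognizers and a Universal Limit for Weak Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

Wrapper induction needs labeled pages. *Corroboration* supplies the labels automatically, by combining fallible attribute recognizers with the fact that attributes recur in a fixed order. We ask how accurate it can be when field lengths are geometric and recognizers err independently on each token. For a one-parameter family of gamma-distributed scores, we find the law of the Bayes posterior in closed form, for any number of attributes and any mean field lengths. This gives an explicit Blackwell measure for cyclic hidden Markov models of every size. The solution bounds the accuracy attainable with other recognizers. It gives the exact limit of that accuracy when fields are long and the recognizers are weak, two-sided and equally strong. If the attributes are also numerous and statistically alike, the limit is an explicit function of the evidence per field alone.

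## 1 Introduction

A wrapper extracts tuples from a formatted page. Kushmerick, Weld and Doorenbos [1997] showed how to learn wrappers from labeled pages. To automate the labeling too, they proposed running one heuristic *recognizer* per attribute and checking the outputs against each other. Their algorithm, Corrob, needs one perfect recognizer, and they found it impractical for *unreliable* recognizers, which make both kinds of mistake. They left open how much can be recovered when every recognizer is unreliable.

Under independent errors and geometric field lengths, the best algorithm is known. The page is a hidden Markov model (HMM), and the forward–backward algorithm labels it optimally. The difficulty is to say how good those labels are. Their accuracy depends on the stationary law of the posterior, the *Blackwell measure* [Blackwell, 1957]. This law is defined by an integral equation that can rarely be solved. The classical solution for noisy observations, due to Wonham [1964], has two states.

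We solve this equation for tables with any number of attributes, and draw three sets of conclusions.

*First*, we identify a one-parameter family of recognizers with gamma-distributed scores whose Blackwell measure has an elementary density (Thm. 1). The optimal accuracy is then an explicit finite-dimensional integral. The result involves no limit, and each attribute may have its own mean length.

*Second*, we transfer the solution to other recognizers. It gives non-asymptotic bounds (Thm. 2). For long fields and weak, equally strong recognizers, including unreliable yes/no ones, it gives the exact limiting law of the posterior (Thm. 3).

*Third*, we evaluate that limit for many statistically identical attributes (Thm. 4). If a field carries $1/b$ units of $\chi^2$ evidence on average, the best achievable fraction of correctly labeled tokens tends to

$$
A(b)=\exp\left\{\frac1{2\pi}\int_{-\infty}^{\infty}\log\left(1-\frac{|\Gamma(b+\frac12+i\tau)|^2}{\Gamma(b)\,\Gamma(b+1)}\right)\frac{d\tau}{\tau^2+\frac14}\right\}. \tag{1}
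$$

As $b\to\infty$ we have $A(b)\sim1/b$. So when evidence is scarce, accuracy is asymptotically equal to the evidence per field.

Secs. 2 and 3 define the problem. Sec. 4 solves the gamma model, and Sec. 5 compares it with other recognizers. Secs. 6 and 7 treat weak recognizers and wide tables. Sec. 8 discusses earlier work.

## 2 Tables and recognizers

A page is a sequence of tokens, each belonging to one of $K\ge2$ attributes. We index attributes modulo $K$. In a directory, for example, some name tokens are followed by address tokens, then by telephone tokens, then by the next name.

Let $X_t$ be the attribute of token $t\in\mathbb Z$. In a *Markov table*, $(X_t)$ is a stationary Markov chain that moves from $k$ to $k+1$ with probability $p_k\in(0,1)$ and stays at $k$ with probability $q_k=1-p_k$. Fields of attribute $k$ have mean length $\ell_k=1/p_k$, and

$$\mu_k=\Pr[X_t=k]=\ell_k\Big/\sum_j\ell_j .$$

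Recognizer $k$ issues a report $Y_{t,k}$ on every token. The report has density $r_k^1$ if $X_t=k$ and $r_k^0$ otherwise, with respect to some reference measure. Given $(X_t)$, all reports are independent. We write $Y_t=(Y_{t,k})_k$.

A *yes/no recognizer* accepts its own tokens with probability $a$ and other tokens with probability $c$. In the terms of [Kushmerick *et al.*, 1997], it is unsound if $a=1>c>0$, incomplete if $c=0<a<1$, and unreliable if $a,c\in(0,1)$. Their recognizers mark whole substrings, so ours is a token-level stochastic version of their setting.

A *corroborator* guesses the $X_t$ from the reports. Like Corrob, it does not read the text. We let it know the model's parameters.

## 3 Corroboration as inference

Define the forward, backward and full posteriors by

$$F_k=\Pr[X_0=k\mid Y_{\le0}],\qquad F^*_k=\Pr[X_1=k\mid Y_{\ge1}],\qquad \Pi_k=\Pr[X_0=k\mid Y].$$

The *optimal accuracy* is $\mathrm{Acc}=\mathbb E\max_k\Pi_k$. No corroborator labels a token correctly with higher probability. On a page of $n$ tokens, the forward–backward algorithm [Rabiner, 1989] uses $O(Kn)$ arithmetic operations. By martingale convergence, its expected fraction of correct labels tends to $\mathrm{Acc}$.

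Let $\rho$ and $\rho^*$ be the laws of $F$ and $F^*$. Thus $\rho$ is the Blackwell measure. Read backwards, the chain moves from $k$ to $k-1$ with probability $\mu_{k-1}p_{k-1}/\mu_k=p_k$. A formula for $\rho$ therefore gives one for $\rho^*$ on exchanging the subscripts $k-1$ and $k+1$. We call this its *mirror image*. Put

$$\hat x_k=q_kx_k+p_{k-1}x_{k-1},\qquad \check y_k=q_ky_k+p_{k+1}y_{k+1}.$$

**Lemma 1.** *The joint law of $(X_0,F,F^*)$ is $(x_k\check y_k/\mu_k)\,\rho(dx)\rho^*(dy)$. Hence $\Pi_k\propto F_k\check F^*_k/\mu_k$, and*

$$\mathrm{Acc}=\iint\max_k\frac{x_k\check y_k}{\mu_k}\,\rho(dx)\,\rho^*(dy). \tag{2}$$

*Proof.* We have $\Pr[X_0=k\mid F]=F_k$ and $\Pr[X_0=k\mid F^*]=\check F^*_k$. Given $X_0=k$, the two vectors therefore have laws $x_k\rho(dx)/\mu_k$ and $\check y_k\rho^*(dy)/\mu_k$. They are conditionally independent by the Markov property. ∎

It remains to find $\rho$.

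## 4 Solving the gamma model

Fix $\alpha>0$ and put $\theta_k=\alpha/q_k$. The *gamma recognizers of index $\alpha$* report unit-scale gamma variables. The report $Y_{t,k}$ has shape $\theta_k$ if $X_t=k$, and shape $\theta_k+1$ otherwise. A low score thus suggests the attribute, and a larger $\alpha$ means weaker recognizers. No report is ever conclusive.

**Theorem 1 (Exact posterior law).** *For every Markov table and every $\alpha>0$, the Blackwell measure of the gamma recognizers has density on the probability simplex proportional to*

$$\left(\sum_k\frac{\ell_k\ell_{k+1}}{x_k}\right)\prod_k\frac{x_{k-1}^{\,\theta_k}}{(q_kx_k+p_{k-1}x_{k-1})^{\theta_k+1}}. \tag{3}$$

*The optimal accuracy is (2), with this $\rho$ and its mirror image $\rho^*$.*

For example, take $K=2$ and $p_0+p_1=1$, so that the labels are independent. Then (3) says that $F_0$ has the law $\mathrm{Beta}(\theta_1,\theta_0)$. This can be checked directly from $F_0=Y_{0,1}/(Y_{0,0}+Y_{0,1})$.

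The proof works with unnormalized posteriors. Its main observation is that their *reciprocals* evolve linearly in the mean when time is reversed.

*Proof.* For $z\in(0,\infty)^K$, write $|z|=\sum_kz_k$ and define

$$\nu(z)=\prod_k\Big(\frac{z_{k-1}}{\hat z_k}\Big)^{\theta_k+1},\qquad h(z)=\nu(z)\sum_k\frac{\ell_k\ell_{k+1}}{z_k},\qquad (T_yz)_k=\frac{\theta_k\hat z_k}{y_k}.$$

Expression (3) equals $h(x)/\prod_kx_k$. Let $\mathbb E^0$ denote expectation over independent $y_k\sim\mathrm{Gamma}(\theta_k+1)$.

Since $r_k^1(y)/r_k^0(y)=\theta_k/y$, Bayes' rule describes one step of the forward posterior as follows. If its current value is $x$, the next reports have density $|T_yx|$ relative to the law underlying $\mathbb E^0$, and its next value is $T_yx/|T_yx|$.

**Step 1: (3) is integrable.** Use the coordinates $d_k=\log(x_k/x_{k-1})$. In them, $dx/\prod_kx_k$ is a multiple of Lebesgue measure on the hyperplane $\sum_kd_k=0$.

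Put $u_k=q_kx_k/\hat x_k$ and $\beta_k=\theta_k-\alpha>0$. The odds $u_k/(1-u_k)$ are a constant times $e^{d_k}$, so their product is constant. Therefore

$$\nu(x)\propto\prod_k(1-u_k)^{\theta_k+1}\propto\prod_ku_k^{\alpha}(1-u_k)^{\beta_k+1}. \tag{4}$$

Next, $1/x_j=\sum_ix_i/x_j$, and $x_i/x_j$ is a constant times the product of the odds along the arc from $j$ to $i$. So $h$ is a finite linear combination of products whose $k$th factor is $u_k^\alpha(1-u_k)^{\beta_k+1}$ or $u_k^{\alpha+1}(1-u_k)^{\beta_k}$. Both decay exponentially in $|d_k|$.

Thus (3) normalizes to a probability measure $\tilde\rho$, under which each $\log x_k$ is integrable.

**Step 2: an invariant measure on the cone.** Let $\Lambda(dz)=\prod_kdz_k/z_k$. Under $\mathbb E^0$, the vector $z'=T_yz$ has $\Lambda$-density

$$P(z,z')=\prod_k\frac{(\theta_k\hat z_k/z'_k)^{\theta_k+1}\,e^{-\theta_k\hat z_k/z'_k}}{\Gamma(\theta_k+1)}.$$

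Because $\theta_{k-1}q_{k-1}=\alpha=\theta_kq_k$, the coefficient of $z_{k-1}$ in $\sum_j\theta_j\hat z_j/z'_j$ is

$$c_k=\theta_k\Big(\frac{q_k}{z'_{k-1}}+\frac{p_{k-1}}{z'_k}\Big)=\frac{\theta_k\hat z'_k}{z'_{k-1}z'_k}.$$

Collecting factors gives

$$\nu(z)P(z,z')=\nu(z')\prod_k\frac{(c_kz_{k-1})^{\theta_k+1}e^{-c_kz_{k-1}}}{\Gamma(\theta_k+1)}.$$

As a function of $z$, the last product is the $\Lambda$-density of independent gamma variables $z_{k-1}$ with shapes $\theta_k+1$ and rates $c_k$. Under that law, $1/z_{k-1}$ has mean $c_k/\theta_k$. Hence

$$\int h(z)P(z,z')\,\Lambda(dz)=\nu(z')\sum_k\ell_{k-1}\ell_k\Big(\frac{q_k}{z'_{k-1}}+\frac{p_{k-1}}{z'_k}\Big).$$

The coefficient of $1/z'_k$ in this sum is

$$\ell_k\ell_{k+1}q_{k+1}+\ell_{k-1}\ell_kp_{k-1}=\ell_k(\ell_{k+1}-1)+\ell_k=\ell_k\ell_{k+1}.$$

So the integral is $h(z')$. In other words, for all measurable $\Phi\ge0$,

$$\int\mathbb E^0\Phi(T_yz)\,h(z)\Lambda(dz)=\int\Phi(z)\,h(z)\Lambda(dz). \tag{5}$$

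**Step 3: normalization.** Write $z=Rx$ with $R=|z|$. Since $h$ is homogeneous of degree $-1$, the measure $h\Lambda$ is a multiple of $R^{-2}dR\,\tilde\rho(dx)$. Take $\Phi(z)=\phi(z/|z|)\mathbf 1\{|z|>1\}$ in (5) and integrate over $R$:

$$\int\mathbb E^0\Big[|T_yx|\;\phi\Big(\frac{T_yx}{|T_yx|}\Big)\Big]\tilde\rho(dx)=\int\phi\,d\tilde\rho .$$

Thus $\tilde\rho$ is invariant for the posterior update.

**Step 4: $\tilde\rho=\rho$.** An update of $x$ has mean $\hat x$. The mean of $\tilde\rho$ is therefore stationary for $(X_t)$, and so equals $\mu$.

Given $X_{-n}=k$, draw a hint $x$ from $x_k\tilde\rho(dx)/\mu_k$, independently of everything else. Then $x\sim\tilde\rho$ and $\Pr[X_{-n}=k\mid x]=x_k$. By Step 3, the posterior of $X_0$ given $x,Y_{-n+1},\dots,Y_0$ has law $\tilde\rho$.

Both this posterior and $F$ are normalized images of nonnegative vectors under the matrix $T_{Y_0}\cdots T_{Y_{-n+1}}$. We use Birkhoff's theorem [1957]: the contraction coefficient of a positive matrix in Hilbert's projective metric is $\tanh(\Delta/4)<1$, where $\Delta$ is the diameter of its image.

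Any $K$ consecutive factors have a strictly positive product. Disjoint such blocks form a stationary ergodic sequence, since $(X_t)$ is irreducible and aperiodic. Contraction coefficients are submultiplicative, so the coefficient of the whole product tends to zero almost surely, and so does $\Delta$. The two posteriors merge as $n\to\infty$, which proves $F\sim\tilde\rho$. ∎

Blackwell introduced his measure to compute information rates, and these now become explicit. Let $\psi$ be the digamma function.

**Corollary 1.** *For gamma recognizers and any $k$, the information per token $I(X_1;Y_1\mid Y_{\le0})$ equals*

$$\sum_j\mu_j\big(\log\theta_j-\psi(\theta_j)\big)-\log\theta_k+\psi(\theta_k+1)-\frac{\mu_k}{\theta_k}-\int\log\frac{\hat x_k}{x_k}\,\rho(dx).$$

*Proof.* The information is $\mathbb E\log(\theta_{X_1}/Y_{1,X_1})-\mathbb E\log|T_{Y_1}F|$. The first term is the sum over $j$. Since $\mathbb E\log F_k$ is finite and unchanged by an update,

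$$\mathbb E\log|T_{Y_1}F|=\mathbb E\log\frac{\theta_k\hat F_k}{Y_{1,k}F_k}.$$

Finally, $\mathbb E\log Y_{1,k}=\psi(\theta_k+1)-\mu_k/\theta_k$. ∎

## 5 Comparing recognizers

To use Thm. 1 for other recognizers we need a way to rank them. Define the *profile* of a recognizer by

$$J(\lambda)=\int\frac{(r^1-r^0)^2}{\lambda r^1+(1-\lambda)r^0},\qquad0<\lambda<1.$$

A yes/no recognizer has $J(\lambda)=(a-c)^2/(m(1-m))$, where $m=\lambda a+(1-\lambda)c$. A gamma recognizer with shapes $\theta$ and $\theta+1$ satisfies

$$\frac1{\theta+1}\le J(\lambda)\le\frac1{\theta-1}, \tag{6}$$

where the upper bound requires $\theta>1$.

For the upper bound, $J$ is convex with end values $1/(\theta-1)$ and $1/\theta$. For the lower bound, the two means of the report differ by 1, and its variance under the mixture is $\theta+1-\lambda^2$. By Cauchy–Schwarz, $J(\lambda)$ is at least the reciprocal of that variance.

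The next lemma is a form of the known tensorization of the "less noisy" order (see Sec. 8). We include its short proof. We set $0/0=0$.

**Lemma 2.** *Let $v,w\in\mathbb R^K$, with $w\ge0$ and $v_k=0$ whenever $w_k=0$. Replace each recognizer by one whose profile is pointwise at least as large. Then $\mathbb E\big[\langle F,v\rangle^2/\langle F,w\rangle\big]$ does not decrease. The same holds for $F^*$ and $\Pi$.*

*Proof.* The functional is bounded and continuous on the simplex. By martingale convergence it suffices to treat finitely many reports, and we may replace them one at a time.

Consider the report at $(t,k)$ and condition on all the others. Let $B=\mathbf 1\{X_t=k\}$. For $i=0,1$, let $v^i$ and $w^i$ be the conditional means of $v_{X_0}\mathbf 1\{B=i\}$ and $w_{X_0}\mathbf 1\{B=i\}$. (For $F^*$, use $X_1$.) The functional is homogeneous of degree one, so its conditional mean is

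$$\int\frac{(v^0r^0+v^1r^1)^2}{w^0r^0+w^1r^1}.$$

If some $w^i$ vanishes, so does $v^i$, and the integral does not depend on the recognizer. Otherwise put $V=v^0+v^1$, $W=w^0+w^1$ and $\lambda=w^1/W$. Then

$$v^0r^0+v^1r^1=V\big(\lambda r^1+(1-\lambda)r^0\big)+(v^1-\lambda V)(r^1-r^0).$$

The integral is therefore $\big(V^2+(v^1-\lambda V)^2J(\lambda)\big)/W$, which is nondecreasing in $J(\lambda)$. ∎

Let $Q=\mathbb E\sum_k\Pi_k^2$. This is the accuracy of a label sampled from the posterior, and $1-Q$ is the least achievable Brier loss. Write $Q(\alpha)$ for its value under the gamma recognizers of index $\alpha$. Lemma 1 and Thm. 1 make $Q(\alpha)$ an explicit integral.

**Theorem 2 (Bounds for other recognizers).** *Consider any Markov table, with recognizer profiles $J_k$.*

*(a) If $\alpha'>1$ and $J_k\ge1/(\alpha'/q_k-1)$ for all $k$, then $\mathrm{Acc}\ge Q\ge Q(\alpha')$.*

*(b) If $\alpha''>0$ and $J_k\le1/(\alpha''/q_k+1)$ for all $k$, then $\mathrm{Acc}^2\le Q\le Q(\alpha'')$.*

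*Proof.* Apply (6) and Lemma 2 with $w=(1,\dots,1)$ and $v$ a coordinate vector, and sum over the coordinates. Then use $(\max_k\Pi_k)^2\le\sum_k\Pi_k^2\le\max_k\Pi_k$ and Jensen's inequality. ∎

For example, suppose that all mean lengths are equal, and each recognizer accepts 55% of its own tokens and 45% of the others. For every $K$ and every mean length, $Q$ lies between its gamma values at $\theta=26$ and $\theta=23.75$.

## 6 Weak recognizers

When each report carries little evidence, the two comparisons close in on each other. They then determine the whole law of the posterior.

We call a sequence of recognizer families *weak of strength $s$* if $s\to0$ and

$$\sup_{k,\lambda}\,|J_k(\lambda)/s-1|\to0 .$$

For example, fix $c\in(0,1)$ and let $a=c+\gamma$ with $\gamma\to0$. These unreliable recognizers are weak of strength $\gamma^2/(c(1-c))$. The definition requires asymptotically equal strength across attributes. It excludes unsound and incomplete recognizers, whose profiles are unbounded.

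We call $s\ell_k$ the *evidence per field*.

**Theorem 3 (Universality).** *Fix $K$. Consider a sequence of Markov tables whose recognizers are weak of strength $s$, with $1/(s\ell_k)\to b_k\in(0,\infty)$ for each $k$. Then $\rho$ converges weakly to the law $\sigma$ with density proportional to*

$$\left(\sum_k\frac1{b_kb_{k+1}x_k}\right)\prod_kx_k^{\,b_{k+1}-b_k-1}\exp\Big(-\frac{b_kx_k}{x_{k+1}}\Big). \tag{7}$$

*If $\sigma^*$ is its mirror image and $\bar\mu$ is the probability vector with $\bar\mu_k\propto1/b_k$, then*

$$\mathrm{Acc}\to\iint\max_k\frac{x_ky_k}{\bar\mu_k}\,\sigma(dx)\,\sigma^*(dy).$$

For $K=2$ and $b_0=b_1=b$, (7) is proportional to $(x_0x_1)^{-2}e^{-b/(x_0x_1)}$. This is Wonham's density for the noisy telegraph signal.

*Proof.* **Gamma recognizers.** Suppose first that the recognizers are gamma with $\alpha s\to1$. Then $\beta_k=\theta_kp_k\to b_k$. Put $t_k=x_{k-1}/x_k$, so that $\prod_kt_k=1$. Relative to $dx/\prod_kx_k$, the density (3) is proportional to

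$$\left(\sum_k\frac{s^2\ell_k\ell_{k+1}}{x_k}\right)\prod_kt_k^{\beta_k}\Big(1+\frac{p_{k-1}t_k}{q_k}\Big)^{-\theta_k-1}. \tag{8}$$

The product converges pointwise to $\prod_kt_k^{b_k}e^{-b_{k-1}t_k}$, which gives (7).

To dominate (8), let $M=\max_kt_k\ge1$. Then $1/x_k\le KM^{K-1}$ and $\prod_kt_k^{\beta_k}\le M^{\sum_k\beta_k}$. Put $\epsilon=\frac12\min_kb_k$. Since $(1+\epsilon t/N)^{-N}$ decreases with $N$, for any fixed $N$ the last factor in (8) is eventually at most $(1+\epsilon t_k/N)^{-N}$. Taking $N$ large bounds (8) by a constant times $1/M$.

This bound is integrable, because $\log M\ge\max_k|d_k|/(K-1)$ on the hyperplane $\sum_kd_k=0$. Hence $\rho\to\sigma$ in total variation.

**General recognizers.** Choose $\delta\to0$ with $(1-\delta)s\le J_k\le(1+\delta)s$, and put

$$\alpha'=1+\frac1{(1-\delta)s},\qquad\alpha''=\Big(\frac1{(1+\delta)s}-1\Big)\min_kq_k. \tag{9}$$

By (6), each $J_k$ lies between the gamma profiles of indices $\alpha'$ and $\alpha''$. Both $\alpha's$ and $\alpha''s$ tend to 1. Lemma 2 with $v=(1,\dots,1)$ now gives

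$$\int\frac{\rho(dx)}{\langle x,w\rangle}\to\int\frac{\sigma(dx)}{\langle x,w\rangle}\qquad\text{for every }w>0.$$

These integrals determine a law on the simplex. Indeed, taking $w_k=1-\epsilon v_k$ for an arbitrary $v$ and expanding in $\epsilon$ yields every moment of $\langle x,v\rangle$. By compactness, $\rho\to\sigma$. Likewise $\rho^*\to\sigma^*$.

Finally, the integrand of (2) converges uniformly to $\max_kx_ky_k/\bar\mu_k$. ∎

## 7 Wide tables

Call a table *homogeneous* if all attributes share one mean length $\ell=1/p$ and one pair $(r^0,r^1)$. Guessing then has accuracy $1/K$. As $K$ grows, each token draws reports from more and more irrelevant recognizers. Nevertheless the optimal accuracy has a positive limit.

**Theorem 4 (Accuracy on wide tables).** *Consider homogeneous Markov tables whose recognizers are weak of strength $s$, with $1/(s\ell)\to b\in(0,\infty)$. If $K\to\infty$, at any rate relative to $\ell$, then $\mathrm{Acc}$ tends to the function $A(b)$ in (1). Moreover,*

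$$\Big(\tfrac12+\sqrt{b+\tfrac14}\Big)^{-2}\le A(b)\le\frac1b,\qquad\text{and}\qquad1-A(b)\sim(2\ln2)\,b\ \text{ as }b\to0 .$$

The proof rests on the following consequence of Thm. 1, which Appendix A establishes. We write $G_a$ for a gamma variable of shape $a$, with different occurrences independent.

**Lemma 3.** *Consider homogeneous tables with gamma recognizers and $K\to\infty$. Put $\beta=\theta p$. Suppose either that $(\alpha,\beta)$ is fixed, or that $\alpha\to\infty$ and $\beta\to b\in(0,\infty)$.*

*(a) There are constants $C$ and $\eta<1$ such that, eventually,*

$$\mathbb E\big[\sqrt{F_k/F_0}\mid X_0=0\big]\le C(\eta^k+\eta^{K-k})\qquad(0<k<K). \tag{10}$$

*(b) In the second case, given $X_0=0$, any finitely many of the ratios $F_k/F_{k-1}$ and $F_{-k}/F_{-k+1}$ ($k\ge1$) converge jointly in law to independent variables. The former have the law of $b/G_{b+1}$, and the latter that of $G_b/b$.*

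*Proof of Thm. 4.* Place the recognizers between the two gamma families in (9). Both satisfy the second hypothesis of Lemma 3.

**Step 1: (10) holds for our recognizers.** Its left side equals $K\,\mathbb E\sqrt{F_0F_k}$. For $x,y\ge0$,

$$\sqrt{xy}=\frac1\pi\int_0^\infty\Big(x-\frac{x^2}{x+ty}\Big)t^{-3/2}\,dt .$$

Since $\mathbb EF_0=1/K$ for all recognizers, Lemma 2 shows that $\mathbb E\sqrt{F_0F_k}$ cannot increase when profiles increase. So (10) is inherited from the weaker gamma family.

**Step 2: Lemma 3(b) holds too.** Fix $m$, and let $I=\{-m,\dots,m\}$. Let $Z$ be the restriction of $F$ to $I$, normalized to sum to 1. For $w$ positive on $I$ and zero elsewhere,

$$\mathbb E\Big[\frac1{\langle Z,w\rangle}\,\Big|\,X_0\in I\Big]=\frac K{|I|}\,\mathbb E\frac{\langle F,\mathbf 1_I\rangle^2}{\langle F,w\rangle}.$$

By Lemma 3(b) and cyclic symmetry, the law of $Z$ given $X_0\in I$ has the same limit for both gamma families. Lemma 2 and the moment argument of Thm. 3 give that limit for our recognizers as well.

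Conditioning further on $X_0=0$ multiplies this law by the bounded continuous function $|I|Z_0$. The limit has positive coordinates almost surely, so the ratios converge as claimed.

**Step 3: reduction to a random walk.** By symmetry, $\mathrm{Acc}$ lies between the probabilities, given $X_0=0$, that 0 is the unique maximizer of $\Pi$ and that it is some maximizer. Since $p\to0$, we may also condition on $X_1=0$. Then $F$ and $F^*$ are independent, with mirror-image laws, and

$$\frac{\Pi_k}{\Pi_0}=\frac{F_k}{F_0}\cdot\frac{qF^*_k+pF^*_{k+1}}{qF^*_0+pF^*_1}.$$

By Step 2, the successive ratios of $\Pi$, moving away from 0 in either direction, converge jointly to independent copies of

$$\xi=\frac b{G_{b+1}}\cdot\frac{G_b}b=\frac{G_b}{G_{b+1}}.$$

For distant $k$, note that $\mathbb E[\sqrt{F^*_k/F^*_0}\mid X_1=0]=K\,\mathbb E\sqrt{F^*_0F^*_k}\le1$. Markov's inequality and (10) then bound the conditional probability that $\Pi_k\ge\Pi_0$ by $2q^{-1/2}C(\eta^k+\eta^{K-k})$. The sum over $m<k<K-m$ is $O(\eta^m)$, uniformly in $K$.

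The variable $\xi$ has a density, so ties vanish in the limit. Letting $m\to\infty$ gives

$$\mathrm{Acc}\to\Pr[\xi_1\cdots\xi_n<1\text{ for all }n\ge1]^2=\exp\Big(-2\sum_{n\ge1}\frac1n\Pr[\xi_1\cdots\xi_n>1]\Big). \tag{11}$$

The equality is the Sparre Andersen–Spitzer formula for a random walk with continuous steps [Feller, 1971, Sec. XII.7].

**Step 4: evaluation.** Put

$$\varphi(\tau)=\mathbb E\,\xi^{1/2+i\tau}=\frac{|\Gamma(b+\frac12+i\tau)|^2}{\Gamma(b)\Gamma(b+1)},\qquad\omega(d\tau)=\frac{d\tau}{2\pi(\tau^2+\frac14)}.$$

Here $\omega$ is a Cauchy probability measure, and $\varphi$ is even and decays exponentially. Mellin inversion gives

$$\Pr[\xi_1\cdots\xi_n>1]=\frac1{2\pi}\int\frac{\varphi(\tau)^n}{\frac12+i\tau}\,d\tau=\frac12\int\varphi^n\,d\omega .$$

With $\zeta=\tau^2+\frac14$, the product formula for $\Gamma$ gives

$$\frac1{\varphi(\tau)}=\prod_{n\ge0}\Big(1+\frac{\zeta}{(b+n)(b+n+1)}\Big).$$

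In particular $0<\varphi<1$, and summing the series in (11) yields (1).

Since $\sum_n1/((b+n)(b+n+1))=1/b$, the product lies between $1+\zeta/b$ and $e^{\zeta/b}$. Thus

$$\frac{\zeta}{b+\zeta}\le1-\varphi\le\frac\zeta b .$$

Poisson's formula gives $\int\log(\tau^2+c^2)\,d\omega=2\log(c+\frac12)$ for $c>0$. Integrating logarithms now proves both bounds on $A(b)$.

Finally, as $b\to0$ we have $\varphi\le\varphi(0)=O(b)$, so $-\log A(b)\sim2\Pr[\xi>1]$. This probability is $\Pr[\mathrm{Beta}(b,b+1)>\frac12]\sim b\int_{1/2}^1dt/t=b\ln2$. ∎

Step 1 also applies to recognizers that are neither weak nor two-sided.

**Corollary 2.** *Fix $\ell>1$ and any two distinct report laws. On homogeneous Markov tables with these parameters, $\inf_K\mathrm{Acc}>0$.*

*Proof.* By Cauchy–Schwarz, $J\ge(\int|r^1-r^0|)^2>0$, so $J$ dominates a fixed gamma profile. By Lemma 3(a) and Step 1, (10) holds for large $K$.

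Since $F_0^{-1/2}\le\sum_k\sqrt{F_k/F_0}$, we get $\mathbb E[F_0^{-1/2}\mid X_0=0]\le C'$ for a constant $C'$. Jensen's inequality then gives

$$\mathrm{Acc}\ge\mathbb E\max_kF_k\ge\mathbb E\sum_kF_k^2=\mathbb E[F_0\mid X_0=0]\ge C'^{-2}.$$

For the finitely many remaining $K$, use $\mathrm{Acc}\ge1/K$. ∎

## 8 Related work

**Extraction.** Recognizers and corroboration come from [Kushmerick *et al.*, 1997]. Later systems extract with HMMs [Freitag & McCallum, 1999], learn wrappers from noisy annotators [Dalvi *et al.*, 2011], and merge noisy token labelers through an HMM [Lison *et al.*, 2020]. That work supplies algorithms. Our subject is the best accuracy that any algorithm can extract from the reports.

**Filtering.** Wonham [1964] found the stationary posterior law for a two-state signal in white noise, and Yao [1985] analyzed the corresponding smoothing problem. For general finite chains, Khasminskii and Zeitouni [1996] obtained error asymptotics under slow switching, where the evidence per field tends to infinity. Thms. 3 and 4 concern finite evidence per field. We know of no earlier formula like (3) or (7) for $K\ge3$.

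**Polymers.** Tracking a walk from noisy site reports is the *planted directed polymer* of Kim and Lamacraft [2024]. In one dimension they give numerical and analytical arguments that there is no phase transition. Thm. 4 gives the optimal accuracy exactly for a one-directional walk in the long-field limit. Corollary 2 is the qualitative behavior one expects from strong disorder in one dimension [Comets & Vargas, 2006].

Our choice of gamma scores comes from the solvable polymers of Seppäläinen [2012] and O'Connell and Yor [2001], in which no path is planted. The invariance of $\nu$ and the time reversal in Step 2 of Thm. 1 are periodic forms of their Burke property; see [Corwin *et al.*, 2024] for periodic invariant measures. The new ingredient is the factor $\sum_k\ell_k\ell_{k+1}/x_k$, which converts that invariant measure into the law of a Bayes posterior. The two-phase products in Appendix A resemble the shock measures of Belitsky and Schütz [2002]. Growth rates of moments on the infinite lattice, which are related to Corollary 1, were computed by Georgiou and Seppäläinen [2013].

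**Other tools.** The "less noisy" order is due to Körner and Marton [1977]. Its $\chi^2$ characterization appears in [Makur & Polyanskiy, 2018], and its tensorization in [Polyanskiy & Wu, 2017]. Hinkley [1970] expressed change-point errors through two random walks, as we do in (11).

## 9 Conclusions

We have computed the posterior law of optimal corroboration for gamma recognizers on every Markov table. For long fields and weak recognizers of equal strength, the same solution gives the limiting accuracy whatever the form of the reports. On wide homogeneous tables that accuracy is $A(b)$. It is positive without any perfect recognizer, and it declines only linearly as the evidence per field vanishes.

For yes/no recognizers of fixed strength we obtain bounds rather than exact values. We also leave open exact formulas for unequal strengths and one-sided recognizers, and the effects of correlated errors and non-geometric field lengths.

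## A Proof of Lemma 3

**The law of the ratios.** Put $u(d)=qe^d/(qe^d+p)$, and let $\mathrm B$ be the beta function. Define three probability densities on $\mathbb R$:

$$f_\circ=\frac{u^\alpha(1-u)^\beta}{\mathrm B(\alpha,\beta)},\qquad f=\frac{1-u}{p}\,f_\circ,\qquad g=\frac uq\,f_\circ .$$

Then $g(d)=e^df(d)$. The densities $f$ and $g$ are those of

$$\log\frac{G_\alpha}\alpha+\log\frac\beta{G_{\beta+1}}\qquad\text{and}\qquad\log\frac{G_{\alpha+1}}\alpha+\log\frac\beta{G_\beta}, \tag{12}$$

respectively.

Given $X_0=0$, the law of $F$ is $Kx_0\rho(dx)$. Let $D_k=\log(F_k/F_{k-1})$ for $1\le k\le K$, so that $F_0/F_j=e^{D_{j+1}+\dots+D_K}$. By (3) and (4), the density of $D$ on the hyperplane $\sum_kd_k=0$ is

$$\frac1{H_K(0)}\sum_{j=1}^K\prod_{i\le j}f(d_i)\prod_{i>j}g(d_i),\qquad\text{where }H_n=\sum_{j=1}^nf^{*j}*g^{*(n-j)}. \tag{13}$$

**The normalizer.** Let $\kappa=\theta pq$. Since $u'=u(1-u)$, we have $f_\circ'=\kappa(f-g)$. Also $f_\circ=pf+qg$.

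Put $R_n=\sum_{j=0}^{n-1}f^{*j}*g^{*(n-1-j)}$. Then $f*R_n=H_n$, and telescoping gives $(f-g)*R_n=f^{*n}-g^{*n}$. Integrating the latter identity from $-\infty$ to $x$ yields

$$H_n(x)=q\big(f^{*n}(x)-g^{*n}(x)\big)+\kappa\big(\Pr[V_n\le x]-\Pr[V'_n\le x]\big), \tag{14}$$

where $V_n$ and $V'_n$ have densities $f^{*n}$ and $g^{*n}$.

Under the second hypothesis of the lemma, (12) shows that $f$ and $g$ converge uniformly and in $L^1$ to the densities $f_\infty$ and $g_\infty$ of $\log(b/G_{b+1})$ and $\log(b/G_b)$. Their first two moments converge too, and $\kappa\to b$. Under either hypothesis, therefore, the following hold eventually:

- The densities $f,g$ and their variances are uniformly bounded.
- The mean of $f$ is negative and that of $g$ is positive, both bounded away from zero. The signs follow from strict Jensen, since $\int e^df=\int e^{-d}g=1$, also in the limit.
- We have $\int\sqrt{fg}\le\eta$ for a constant $\eta<1$.

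Since $f=e^{-d/2}\sqrt{fg}$ and $g=e^{d/2}\sqrt{fg}$, both $f^{*n}(x)$ and $g^{*n}(x)$ are $O(e^{|x|/2}\eta^n)$. By Chebyshev's inequality, the difference of probabilities in (14) tends to 1 for each fixed $x$ as $n\to\infty$. So $H_n(x)-\kappa\to0$, uniformly along the sequence of tables. Formula (14) also shows that $H_n(x)\le\sup f+\kappa$ for all $n$ and $x$.

**Part (a).** We integrate

$$\sqrt{F_k/F_0}=e^{(D_1+\dots+D_k)/2}=e^{-(D_{k+1}+\dots+D_K)/2}$$

against (13). In the terms with $j>k$, the first form turns the first $k$ factors $f$ into $\sqrt{fg}$. In the terms with $j\le k$, the second form turns the last $K-k$ factors $g$ into $\sqrt{fg}$. The expectation is therefore

$$\frac{\big((\sqrt{fg})^{*k}*H_{K-k}\big)(0)+\big(H_k*(\sqrt{fg})^{*(K-k)}\big)(0)}{H_K(0)}\le C(\eta^k+\eta^{K-k}).$$

**Part (b).** Fix $m$, and consider the first $m$ and the last $m$ coordinates of $D$. Let $S$ be their sum. Keeping only the terms $m<j\le K-m$ of (13) shows that their joint density is at least

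$$\prod_{i\le m}f(d_i)\prod_{i>K-m}g(d_i)\cdot\frac{H_{K-2m}(-S)}{H_K(0)}.$$

This converges pointwise to the probability density $f_\infty^{\otimes m}\otimes g_\infty^{\otimes m}$. By Scheffé's argument, the joint law converges to it in total variation. Since $F_k/F_{k-1}=e^{D_k}$ and $F_{-k}/F_{-k+1}=e^{-D_{K-k+1}}$, the claim follows. ∎
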